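# Estimating a regression residual density without spectral gaps: the critical dimension is five

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $Y=m(X)+Z$, where $X$ is a bounded $d$-dimensional vector with arbitrary distribution, $m$ is Lipschitz, and $Z$ is independent of $X$ with a twice continuously differentiable, compactly supported density $f$. Györfi and Walk estimated $f$ with $L_1$ error of order $n^{-2/5}+n^{-2/(d+2)}$. We study densities whose Fourier coefficients have no long gaps, a property which any such $f$ acquires almost surely under an arbitrarily small random perturbation. For these densities the exponent of Györfi and Walk is optimal if and only if $d\le5$. If $f$ is also symmetric, then for $d\ge6$ the optimal exponent is $2(2d+5)/((d+2)(d+10))$, which for large $d$ is almost twice theirs. It is attained by phase retrieval from pairs of neighboring residuals.

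*Key words and phrases:* regression residual, density estimation, minimax lower bound, generic rate of convergence, phase retrieval.

## 1 Introduction

Consider the additive noise model
$$Y=m(X)+Z, \tag{1.1}$$
where $X$ and $Z$ are independent and $\mathbb E\{Z\}=0$. The distribution $\mu$ of $X$ is an arbitrary distribution on $[0,1]^d$, and the regression function satisfies
$$|m(x)|\le1,\qquad |m(x)-m(x')|\le\|x-x'\|. \tag{1.2}$$
Let $\mathcal F(L)$ be the class of zero mean densities $f\in C^2(\mathbb R)$ with support in $[-1,1]$ and $|f''|\le L$. The density $f\in\mathcal F(L)$ of the residual $Z$ is to be estimated from two independent i.i.d. samples
$$D_n=\{(X_i,Y_i):i\le n\},\qquad D_n'=\{(X_i',Y_i'):i\le n\}.$$

Devroye et al. [3] proved density-free consistency of a kernel estimate built on approximate residuals. Rates under smoothness conditions were obtained by Efromovich [4], Plancade [13] and Samb [14], among others. Györfi and Walk [6, Corollary 3.1] computed a partitioning regression estimate from $D_n$ and a kernel density estimate $f_n$ from its residuals on $D_n'$. Under the conditions above they showed that
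$$\mathbb E\Big\{\int|f_n-f|\Big\}\le C\big(n^{-2/5}+n^{-2/(d+2)}\big), \tag{1.3}$$
with $C$ depending only on $d$ and $L$. The second term is the squared regression error. We ask whether any estimate can reduce this term for a typical $f$.

Several of our ingredients come from related problems. Pairs of close design points are a standard device for the residual variance, see Müller, Schick and Wefelmeyer [11] and Shen et al. [15]. The latter also use a random regression function in their lower bound. Recovering an error distribution from exact replicates goes back to Kotlarski [10]. For rates with nonvanishing characteristic functions see Delaigle, Hall and Meister [2] and Comte and Kappus [1]. Here there need be no replicates, and the characteristic function may have zeros. Reading moduli from the diagonal of a banded matrix and phases from a leading eigenvector is an idea from phase retrieval, see Iwen et al. [8].

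We describe typical densities by a random perturbation, in the spirit of prevalence (Hunt, Sauer and Yorke [7]). Fraysse [5] found that generic and minimax rates agree for classical estimates in Besov spaces. In our problem they differ for $d\ge6$. A similar effect is known in multi-reference alignment (Perry et al. [12]).

## 2 The rate of convergence for densities without spectral gaps

Put
$$\theta_s=\mathbb E\{e^{\mathrm i\pi sZ}\},\qquad \tau(j)=\sum_{s\ge j}|\theta_s|^2 .$$
For $f\in\mathcal F(L)$, Parseval's identity gives
$$\sum_{s\ge1}s^4|\theta_s|^2\le CL^2,\qquad \tau(j)\le CL^2j^{-4}. \tag{2.1}$$
We call $f$ *gap-free* if, for some $j_0\ge3$,
$$\sum_{j\le s<j+\sqrt j}|\theta_s|^2\ \ge\ \frac{\tau(j)}{\sqrt j\,(\log j)^5}\qquad\text{for all } j\ge j_0. \tag{2.2}$$
This holds, for example, if $|\theta_s|$ has the exact order of a power of $s$. It allows many coefficients to vanish, and it resembles the polished tail condition of Szabó, van der Vaart and van Zanten [16].

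Let $\mathcal G=\mathcal G(L,j_0)$ consist of the $f\in\mathcal F(L)$ satisfying (2.2), and let $\mathcal G_{\rm sym}$ consist of its even members. For a class $\mathcal C$ of densities, write
$$\mathcal R_n(\mathcal C)=\inf_{f_n}\ \sup_{\mu,\,m,\,f\in\mathcal C}\mathbb E\Big\{\int|f_n-f|\Big\},$$
where $m$ is subject to (1.2). Set
$$\gamma_d=\frac{d-5}{d+10},\qquad
\rho_d=\begin{cases}2/5,& d\le3,\\[2pt] 2/(d+2),& d=4,5,\\[2pt] \dfrac{2(1+\gamma_d)}{d+2}=\dfrac{2(2d+5)}{(d+2)(d+10)},& d\ge6.\end{cases}$$

**Theorem 2.1** *Assume (1.1) and (1.2), and let $L$ and $j_0$ be sufficiently large. Then, for every $d\ge1$,*
$$\mathcal R_n(\mathcal G_{\rm sym})=n^{-\rho_d+o(1)}.$$
*For $d\le5$ the same holds for $\mathcal R_n(\mathcal G)$, while for $d\ge6$*
$$n^{-\rho_d+o(1)}\le\mathcal R_n(\mathcal G)\le n^{-2(1+\gamma_d/5)/(d+2)+o(1)}.$$

Thus, with or without symmetry, the exponent in (1.3) can be improved for gap-free densities exactly when $d\ge6$. For $d\ge6$ we do not determine the optimal exponent without symmetry.

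The lower bounds are proved in Section 3. The upper bounds are (1.3) for $d\le5$, and Corollaries 5.1 and 6.1 for $d\ge6$.

First we show that (2.2) is typical. Let $w$ be the density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$, and let $\psi$ be the convolution of the indicator of $[-1/2,1/2]$ with $4w(4\,\cdot)$. Then $\psi$ is even, smooth and supported in $[-3/4,3/4]$. Its integer translates sum to one, so $\int\psi P=\int_0^1P$ for 1-periodic $P$. With independent uniform signs $\xi_j$, put
$$f_\xi(z)=w(z)+\psi(z)\sum_{j\ge2}\alpha_j\xi_j\cos(2\pi jz),\qquad \alpha_j=\frac{\alpha}{j^{5/2}(\log j)^2}, \tag{2.3}$$
where $\alpha>0$ is so small that $\sum_j\alpha_j\le w(7/8)/2$. Then $f_\xi$ is an even density and $f_\xi\ge w/2$.

**Proposition 2.2** *Let $f\in\mathcal F(L)$ and $0<\lambda\le1$. Almost surely $(1-\lambda)f+\lambda f_\xi$ belongs to $\mathcal G(L',j_0)$ for some finite $L'$ and $j_0$.*

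PROOF. The Salem–Zygmund inequality [9, Chapter 6] states that
$$\mathbb E\Big\{\sup_z\Big|\sum_{j\le N}c_j\xi_j\cos(2\pi jz)\Big|\Big\}\le C\Big(\log N\sum_{j\le N} c_j^2\Big)^{1/2}.$$
So the terms $2^l\le j<2^{l+1}$ of the twice differentiated series in (2.3) have a sum with expected supremum norm $O(l^{-3/2})$. Hence $f_\xi\in C^2$ almost surely.

For the mixture, $\theta_{2j}=c_j+\lambda\alpha_j\xi_j/2$ with deterministic $c_j$. The events $\{|\theta_{2j}|\ge\lambda\alpha_j/2\}$ are independent and have probability at least $1/2$. By Hoeffding's inequality and the Borel–Cantelli lemma, the left hand side of (2.2) is eventually at least $c\lambda^2j^{-9/2}(\log j)^{-4}$. By (2.1), the right hand side is $O(j^{-9/2}(\log j)^{-5})$. □

Our estimates do not depend on $L$ or $j_0$, so their rates hold almost surely for these perturbed densities.

From now on a quantity is called *negligible* if it is $O(n^{-A})$ for every fixed $A$. The positive constants $c,C$ may change from line to line, and $n$ is large.

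## 3 The lower bound

**Theorem 3.1** *Let $d\ge1$ and $\varepsilon>0$. For each $n$ there are a distribution $\mu$ with density at most $4^d$ and a random function $m$, independent of $\xi$ and satisfying (1.2), with the following property. If the residual density is $f_\xi$, then every sequence of estimates satisfies*
$$\mathbb P\Big\{\int|f_n-f_\xi|\le n^{-\rho_d-\varepsilon}\Big\}\to0 .$$

By Proposition 2.2, $\mathbb P\{f_\xi\in\mathcal G_{\rm sym}\}\ge1/2$ for large $L$ and $j_0$. So this theorem implies the lower bounds in Theorem 2.1.

PROOF. As $\varepsilon$ is arbitrary, we may work with $n$ observations instead of $2n$. Fix $0<\delta<\min(\varepsilon/11,1/d)$ and put
$$T=\lceil n^{\rho_d/2+5\delta}\rceil,\qquad g(z)=\psi(z)\sum_{T<j\le2T}\alpha_j\xi_j\cos(2\pi jz),\qquad f_0=f_\xi-g .$$
Condition on the signs occurring in $f_0$. All bounds below are uniform in the signs.

*Step 1: reduction.* For fixed $F\in L_1$, the norm $\|g-F\|_1$ is a convex function of the remaining signs, with Euclidean Lipschitz constant at most $\alpha_T$. By symmetry and Khintchine's inequality, its mean is at least $\mathbb E\|g\|_1\ge c\alpha_T\sqrt T$. By Talagrand's inequality [17], a convex 1-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$. Since $n^{-\rho_d-\varepsilon}=o(\alpha_T\sqrt T)$,
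$$\sup_F\mathbb P\{\|g-F\|_1\le n^{-\rho_d-\varepsilon}\}\le Ce^{-cT}. \tag{3.1}$$

Let $P_\xi$ be the distribution of the data, averaged over $m$. It suffices to find a probability measure $P_*$, not depending on the signs in $g$, with
$$\int(dP_\xi/dP_*)^2\,dP_*\le e^{o(T)}. \tag{3.2}$$
Indeed, (3.1) with $F=f_n-f_0$ and the Cauchy–Schwarz inequality then bound the probability in the theorem by $e^{o(T)}(Ce^{-cT})^{1/2}$. Before checking (3.2) we may change $P_\xi$ by $o(1)$ in total variation, and condition on a function of the $X_i$'s.

For $d\le3$ take $m=0$ and $\mu$ uniform, and let $P_*$ correspond to $f_0$. Then (3.2) holds because $n\int g^2/f_0\le CnT^{-4}=o(T)$. In the rest of the proof $d\ge4$.

*Step 2: design and regression function.* Choose
$$H\asymp n^{-(1+\delta)/(d+2)},\qquad h\asymp n^{2\delta}/T$$
such that $1/(2H)$ and $H/(2h)$ are integers. Note that $h=o(H)$.

Divide $[0,1]^d$ into cubes of side $2H$ and keep the lower corner cube of side $H$ in each. These are the *coarse cubes*. Divide each of them into cubes of side $2h$ and keep the lower corner cubes of side $h$, the *fine cubes*. Let $\mu$ be uniform on the union of the fine cubes. On a fine cube $A$ inside a coarse cube $S$, put
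$$m=H\zeta_S+h\zeta_A ,$$
where the $\zeta$'s are independent with density $4w(4\,\cdot)$. Fine cubes are at least $h$ apart and coarse cubes at least $H$ apart. So $m$ is 1-Lipschitz with $|m|\le H$, and it extends to $[0,1]^d$ with these properties.

Replace the conditional density of $Y$ by
$$\frac{f_\xi(y-m(x))+n^{-2}}{1+4n^{-2}},\qquad |y|\le2.$$
This changes $P_\xi$ by at most $4/n$ in total variation. Condition on the coarse cube of each $X_i$. With probability tending to one, each coarse cube contains at most $2n(2H)^d$ observations. The data in different coarse cubes are now independent.

Fix a coarse cube, containing $k\le2n(2H)^d$ observations. Under a reference measure $Q$, let these be i.i.d., with $x$ uniform on its fine cubes and $y$ independent of $x$ with density proportional to $f_0+n^{-2}$ on $[-2,2]$. Write $f_1=f_\xi$ and, for $a=0,1$,
$$q_a(x,y)=\frac{f_a(y-m(x))-f_0(y)}{f_0(y)+n^{-2}},\qquad \mathcal L_a=\mathbb E_m\prod_{i=1}^k(1+q_a(x_i,y_i)).$$
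The data of the cube have $Q$-density $\mathcal L_1$, and each $q_a$ has $Q$-mean zero.

We have $|w'|\le Cw(1+|\log w|)^2$. Moreover, $f_0-w$ has a bounded derivative and vanishes outside $[-3/4,3/4]$. Hence $\log(f_0+n^{-2})$ has Lipschitz constant at most $C\log^2n$. Also $|g|\le CT^{-3/2}$, and $f_0\ge c$ on $[-7/8,7/8]$. Therefore
$$|q_0|,|q_1|\le\eta:=CH\log^2n,\qquad k\eta^2\le n^{-\delta/2}. \tag{3.3}$$

*Step 3: the main estimate.* We show that, in $L_2(Q)$,
$$\|\mathcal L_1-\mathcal L_0\|^2\le Ck^2\Big(\frac hH\Big)^d\frac{n^\delta}{HT^9}+Cn^{-2}. \tag{3.4}$$
Expanding the products gives orthogonal terms, so
$$\|\mathcal L_1-\mathcal L_0\|^2=\sum_{j=1}^k\binom kj\|F_j\|^2,\qquad F_j=\mathbb E_m\Big\{\prod_{i\le j}q_1(x_i,y_i)-\prod_{i\le j}q_0(x_i,y_i)\Big\}.$$
By (3.3), the terms with $j>J:=\lceil4/\delta\rceil$ contribute $O(n^{-2})$.

Let $j\le J$. Write $f_0=\bar f+p$, where $\bar f$ consists of $w$ and the terms of (2.3) with index at most $1/H$. Then
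$$|\bar f^{(l)}|\le C_lH^{-l},\qquad |p|\le CH^{3/2},\qquad \|p\|_2^2+\|g\|_2^2\le CH^4.$$
The Fourier transform $\hat\psi$ decays faster than any power, and $p'',g''$ are bounded in $L_2$. So $\hat g$ is negligible on $[-T,T]$, and
$$|\hat g|^2\le CT^{-5},\qquad \int_{|t|\ge u}(|\hat p|^2+|\hat g|^2)\,dt\le Cu^{-4}. \tag{3.5}$$

Put $\sigma(y,u)=(\bar f(y-u)-f_0(y))/(f_0(y)+n^{-2})$. Then $F_j$ is a sum of at most $3^j$ terms
$$\mathbb E_m\Big\{\prod_{i\in R}\frac{p_i(y_i-m(x_i))}{f_0(y_i)+n^{-2}}\prod_{i\notin R}\sigma(y_i,m(x_i))\Big\},$$
where $R\subset\{1,\dots,j\}$, each $p_i$ is $p$ or $g$, and at least one is $g$. Say $1\in R$ and $p_1=g$.

Such a term vanishes unless $|y_i|\le7/8$ for all $i\in R$, and there $f_0\ge c$. Fix all the $x_i$, and the $y_i$ with $i\notin R$. By Plancherel's theorem, the $Q$-integral of the squared term over the remaining variables is at most
$$C\int|\Phi(t)|^2\prod_{i\in R}|\hat p_i(t_i)|^2\,dt,\qquad \Phi(t)=\mathbb E_m\Big\{e^{\mathrm i\sum_{i\in R}t_im(x_i)}\prod_{i\notin R}\sigma(y_i,m(x_i))\Big\}. \tag{3.6}$$
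Here $|\Phi|\le C\eta^{j-|R|}$.

Let $A$ be the fine cube of $x_1$. The derivatives of order $l$ of each factor $\sigma$ with respect to $\zeta_S$ or $\zeta_A$ are at most $C_ln^2$. Repeated integration by parts in either variable shows that $\Phi(t)$ is negligible unless both
$$\Big|\sum_{i\in R}t_i\Big|\le\frac{n^\delta}H\qquad\text{and}\qquad\Big|\sum_{i\in R,\ x_i\in A}t_i\Big|\le\frac{n^\delta}h\le\frac T2 . \tag{3.7}$$
The region $|t_1|\le T$ also makes a negligible contribution to (3.6).

In the remaining region, the second condition in (3.7) forces an index $i\in R\setminus\{1\}$ with $x_i\in A$ and $|t_i|\ge T/(2J)$. In particular this region is empty for $j=1$. Given the other frequencies, the first condition confines $t_1$ to an interval of length $2n^\delta/H$. By (3.5), integration over $t_1$ gives a factor $Cn^\delta T^{-5}/H$, and integration over $t_i$ gives $CT^{-4}$. Each other index gives a factor at most $C\eta^2$. Finally, $x_i\in A$ has probability $(2h/H)^d$.

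Thus $\|F_1\|$ is negligible, and for $2\le j\le J$, up to a negligible term,
$$\|F_j\|^2\le C\Big(\frac hH\Big)^d\frac{n^\delta}{HT^9}\,\eta^{2(j-2)}.$$
Summation with (3.3) proves (3.4).

*Step 4: choice of $P_*$.* By Jensen's inequality,
$$\log\mathcal L_0\ge\sum_{i=1}^k\mathbb E_m\log(1+q_0(x_i,y_i)).$$
Under $Q$ the summands are independent, bounded in modulus by $2\eta$, and have mean at least $-\eta^2$. By (3.3) and Hoeffding's inequality, $Q\{\mathcal L_0<1/2\}$ is negligible.

Put $\mathcal L_*=\max(\mathcal L_0,1/2)$ and $c_*=\int\mathcal L_*\,dQ\in[1,3/2]$. Then
$$\int\frac{\mathcal L_1^2}{\mathcal L_*/c_*}\,dQ=c_*(2-c_*)+c_*\int\frac{(\mathcal L_1-\mathcal L_*)^2}{\mathcal L_*}\,dQ\le1+C\|\mathcal L_1-\mathcal L_0\|^2+Cn^{-2}.$$
Let $P_*$ be the product of the measures $(\mathcal L_*/c_*)Q$ over the $(2H)^{-d}=o(n)$ coarse cubes. By (3.4), the logarithm of the left hand side of (3.2) is at most
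$$\frac{Cn^{2+\delta}h^d}{HT^9}+o(1)\le CT\cdot\frac{n^{(2d+5)/(d+2)+(2d+2)\delta}}{T^{d+10}}+o(1).$$
This is $o(T)$, because $(d+10)\rho_d/2\ge(2d+5)/(d+2)$. □

**Remark 3.2** Condition (2.2) cannot be dropped from the upper bounds for $d\ge6$. Use Steps 2 and 3 with $T=\lceil n^{1/(d+2)+5\delta}\rceil$, $f_0=\bar f=w$, $p=0$ and $g=\pm T^{-2}\psi(z)\cos(2\pi Tz)$. In the difference of the two likelihoods only terms with odd $|R|$ remain. Up to a negligible part, $\hat g$ lives within $\sqrt T$ of $\pm2\pi T$, so the first condition in (3.7) fails. The likelihoods therefore differ by $O(1/n)$ per coarse cube, and by $o(1)$ in total variation altogether. The two symmetric densities are at $L_1$ distance of order $T^{-2}$. So over all of $\mathcal F(L)$, with $L$ large, no exponent larger than $2/(d+2)$ is possible.

## 4 Estimation from pairs of residuals

Let $d\ge6$ and $B=n^{1/(d+2)}$. A regression error of size $1/B$ blurs the frequencies above $B$ in a single residual. Two neighboring residuals have almost the same error, and so they carry information on $\theta_s\bar\theta_t$ for large $s,t$ as long as $|s-t|$ is small compared with $B$. We recover $\theta$ from these products block by block.

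The estimate has two versions. In both, $T=B^{1+y}$.

| version | $y$ | block length $b$ | cell side $h$ |
|---|---|---|---|
| symmetric | $\gamma_d$ | $\lfloor B/\log^2n\rfloor$ | $1/(T\log n)$ |
| general | $\gamma_d/5$ | $\lfloor B^{1-2y}\rfloor$ | $B^{-1-3y}$ |

Put $H=1/\lceil B\rceil$, and decrease $h$ by a factor of at most 2 so that $H/h$ is an integer. Write
$$N=n^2h^d,\qquad K=\lceil T/b\rceil,\qquad \Lambda=\sqrt{b/N}+b/n.$$
In both versions
$$Th\to0,\qquad b\log n=o(B),\qquad \sqrt T=o(b),\qquad N\ge T^2. \tag{4.1}$$

*Groups.* Let $m_n$ be the partitioning regression estimate from $D_n$ with cubes of side $H$. Call a cube *occupied* if it contains at least $nH^d/4$ of the $X_i$'s, and divide the occupied cubes into cells of side $h$. In each cell, arrange the $X_i'$'s by index into as many disjoint groups of size
$$k=\max(2,\lfloor nh^d/8\rfloor)$$
as possible. Let $G$ be the number of groups. For their members put $R_i=Y_i'-m_n(X_i')$. We write $\operatorname{av}_i$ for the average over these $Gk$ indices, and $\operatorname{av}_{ij}$ for the average over ordered pairs $i\ne j$ in a common group.

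*Blocks.* Let $J_\ell=\{\ell b,\dots,(\ell+1)b-1\}$ and $I_\ell=J_\ell\cup J_{\ell+1}$. For $0\le\ell\le K$ form the Hermitian matrix
$$\hat A_{st}=\operatorname{av}_{ij}e^{\mathrm i\pi(sR_i-tR_j)},\qquad s,t\in I_\ell .$$
Let $\tilde A$ be its truncated eigendecomposition, keeping the $2r$ eigenvalues of largest modulus, where $r=\lceil\log^2n\rceil$. For $\ell\ge1$, let $v$ be a unit eigenvector for the largest eigenvalue of $\hat A$. For $\ell=0$, let $v_s=\operatorname{av}_ie^{\mathrm i\pi sR_i}$. With $\bar R=\operatorname{av}_iR_i$, $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$, put
$$u^{(\ell)}_s=\sqrt{(\tilde A_{ss})_+}\ \operatorname{sgn}(v_s)\,e^{-\mathrm i\pi s\bar R},\qquad s\in I_\ell .$$
In the symmetric version, first replace $\hat A$ and the vector $v$ for $\ell=0$ by their real parts, take real eigenvectors, and set $\bar R=0$.

*Alignment.* Let $\|\cdot\|_J$ be the Euclidean norm of the restriction to $J$. Put $\omega_0=1$, and choose successively $\omega_\ell$ of modulus one, real in the symmetric version, to minimize
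$$\|\omega_\ell u^{(\ell)}-\omega_{\ell-1}u^{(\ell-1)}\|_{J_\ell}.$$
Set $\hat\theta=\omega_\ell u^{(\ell)}$ on $J_\ell$, and
$$f_n(z)=\frac12+\operatorname{Re}\sum_{1\le s<(K+1)b}\hat\theta_se^{-\mathrm i\pi sz},\qquad |z|\le1, \tag{4.2}$$
with $f_n=0$ elsewhere. If $G=0$ or $\int|f_n|>2$, take $f_n=0$ instead. This does not increase the error, and it bounds the error by 3.

Below, $a\lesssim a'$ means $a\le C(\log n)^Ca'$, with $C$ depending only on $d$, $L$ and, where (2.2) is used, $j_0$.

**Theorem 4.1** *Let $f\in\mathcal F(L)$, with $f$ even in the symmetric version. With probability $1-O(T^{-2})$ there are*

- *numbers $\tilde\theta_s=\lambda_s\theta_s$, $0\le s<(K+2)b$, with $1/2\le\lambda_s\le1$ and $1-\lambda_s\le Cs^2h^2$, and*
- *scalars $\omega_\ell^*$ of modulus one, real in the symmetric version, with $\omega_0^*=1$,*

*such that the errors $\eta_\ell=\|\omega^*_\ell u^{(\ell)}-\tilde\theta\|_{I_\ell}$, $0\le\ell\le K$, satisfy*
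$$\eta_\ell\lesssim\begin{cases}\sqrt\Lambda&\text{in the symmetric version,}\\ \sqrt\Lambda+bh^2/B+bB^{-3}(\ell+1)^{-2}&\text{in the general version.}\end{cases}$$

PROOF. We discard events of negligible probability without further mention.

*Step 1: the groups.* Write $R_i=Z_i'+\delta_i$, where $\delta_i=m(X_i')-m_n(X_i')$. Since $nH^d\asymp B^2$, Hoeffding's inequality and (1.2) give
$$|\delta_i|\le(\log n)/B,\qquad |\delta_i-\delta_j|\le\sqrt d\,h\ \text{ within a group}. \tag{4.3}$$
By Chernoff's bound, every cube of mass at least $H^d/2$ is occupied. So the occupied cubes have total mass at least $1/2$.

Suppose $nh^d\ge16$. At least $n/4$ of the $X_i'$'s fall into occupied cubes, and at most $kh^{-d}\le n/8$ of these are unused. Hence $Gk\ge n/8$.

Suppose $nh^d<16$, so that $k=2$. Then $G$ is at least one third of the number of points that share their cell with another point. The cells of mass at least $h^d/4$ have total mass at least $1/4$. So, given $D_n$,
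$$\mathbb E\{G\}\ge\frac n{12}\big(1-(1-h^d/4)^{n-1}\big)\ge cN .$$
Deleting a point lowers $G$ by at most one, and it does so for at most $2G$ points. The Efron–Stein inequality gives $\mathbb Var(G)\le2\mathbb E\{G\}$, so $G\ge cN$ with probability $1-O(1/N)$.

In both cases we may therefore assume that
$$Gk^2\ge cN,\qquad G\ge cb,\qquad b/(Gk)\le C\Lambda. \tag{4.4}$$

Now condition on $D_n$ and the $X_i'$'s. In the general version, move the constant $\bar\delta=\operatorname{av}_i\delta_i$ from $\delta_i$ to $Z_i'$. This at most doubles the first bound in (4.3), and multiplies $\theta_s$ by $e^{\mathrm i\pi s\bar\delta}$. By (2.1), the factor $e^{-\mathrm i\pi s\bar R}$ in $u^{(\ell)}$ undoes this multiplication with error at most $C|\operatorname{av}_iZ_i'|\lesssim\sqrt\Lambda$. So in the general version we may omit that factor and assume $\bar\delta=0$.

*Step 2: the stochastic error.* Fix $\ell$, and write $\theta$ for the restriction to $I_\ell$. Decompose
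$$(e^{\mathrm i\pi sR_i})_{s\in I_\ell}=a_i+e_i,\qquad a_i=(\theta_se^{\mathrm i\pi s\delta_i})_{s\in I_\ell}.$$
The $e_i$ are independent and centered. Before real parts are taken,
$$\hat A=A+V+V^*+W,\quad A=\operatorname{av}_{ij}a_ia_j^*,\quad V=\operatorname{av}_{ij}e_ia_j^*,\quad W=\operatorname{av}_{ij}e_ie_j^* .$$
Each $V_{st}$ is an average of $Gk$ independent centered terms bounded by $2|\theta_t|$. Hence
$$|V_{st}|\lesssim|\theta_t|/\sqrt{Gk},\qquad \|V\|\lesssim\|\theta\|\sqrt\Lambda, \tag{4.5}$$
where matrices carry the operator norm.

Let $W_g$ be the sum of $e_ie_j^*$ over the ordered pairs in group $g$. These matrices are independent and centered. We have $\|e_i\|^2\le8b$, and Parseval's identity gives $\|\mathbb E\{e_ie_i^*\}\|\le2\sup f\le C$. Products belonging to different unordered pairs have mean zero, so
$$\mathbb E\{W_g^2\}=\sum_{i<j}\mathbb E\{(e_ie_j^*+e_je_i^*)^2\}\preceq2\sum_{i\ne j}\mathbb E\{\|e_j\|^2\}\,\mathbb E\{e_ie_i^*\}\preceq Ck^2b\,\mathrm{Id}.$$
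By Hoeffding's inequality in each coordinate, except with negligible probability,
$$\|W_g\|\le\Big\|\sum_{i\in g}e_i\Big\|^2+\sum_{i\in g}\|e_i\|^2\le Ckb\log^2n .$$
Truncate $W_g$ at this level and recenter it. The recentering is negligible because always $\|W_g\|\le8k^2b$.

The matrix Bernstein inequality [18] states that independent centered Hermitian $p\times p$ matrices $S_g$, with $\|S_g\|\le M$ and $\|\sum\mathbb E S_g^2\|\le\nu$, satisfy
$$\mathbb P\Big\{\Big\|\sum S_g\Big\|\ge t\Big\}\le2p\exp\Big(-\frac{t^2}{2\nu+2Mt/3}\Big).$$
Together with (4.4) it yields
$$\|W\|\lesssim\frac{k\sqrt{Gb}+kb}{Gk^2}\lesssim\Lambda. \tag{4.6}$$
Taking real parts does not increase these norms. In the symmetric version, $A,V,W$ denote the real parts from now on.

*Step 3: the moduli.* Put $\lambda_s^2=\operatorname{av}_{ij}\cos(\pi s(\delta_i-\delta_j))$. By (4.1) and (4.3), the positive root $\lambda_s$ has the stated properties. Moreover $A_{ss}=|\tilde\theta_s|^2$.

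For $s\in I_\ell$ we have $(s-\ell b)\delta_i=o(1)$. By Taylor expansion, each $a_i$ is at negligible distance from the span of the $r$ vectors
$$(\theta_s(s-\ell b)^p)_{s\in I_\ell},\qquad 0\le p<r.$$
Let $P$ be the projection onto the orthogonal complement of this span. It is real in the symmetric version. Put $A'=A+V+V^*$. Then $PA'P$ is negligible, and $A''=A'-PA'P$ has rank at most $2r$.

Since $\tilde A$ is a best approximation of $\hat A$ of rank at most $2r$, (4.6) gives
$$\|\tilde A-A''\|\le2\|\hat A-A''\|\lesssim\Lambda.$$
The matrix $\tilde A-A''$ has rank at most $4r$, so its nuclear norm is also $\lesssim\Lambda$. The nuclear norm dominates the sum of the moduli of the diagonal entries. Therefore
$$\sum_s\Big(\sqrt{(\tilde A_{ss})_+}-\sqrt{(A'_{ss})_+}\Big)^2\le\sum_s|\tilde A_{ss}-A'_{ss}|\lesssim\Lambda .$$
By (4.5), $|A'_{ss}-|\tilde\theta_s|^2|\lesssim|\tilde\theta_s|/\sqrt{Gk}$. Thus $\sqrt{(A'_{ss})_+}$ differs from $|\tilde\theta_s|$ by $\lesssim1/\sqrt{Gk}$, and (4.4) gives
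$$\sum_{s\in I_\ell}\big(|u_s^{(\ell)}|-|\tilde\theta_s|\big)^2\lesssim\Lambda. \tag{4.7}$$

*Step 4: the phases.* In view of (4.7), it remains to bound
$$E_\ell=\Big(\sum_{s\in I_\ell}|\theta_s|^2\,|\omega_\ell^*\operatorname{sgn}v_s-\operatorname{sgn}\theta_s|^2\Big)^{1/2}.$$
We use the inequality
$$|\operatorname{sgn}z-\operatorname{sgn}z'|\le2|z-z'|/|z'|. \tag{4.8}$$

Let $\ell\ge1$. As $E_\ell\le2\|\theta\|$, we may assume $\|\theta\|\ge\sqrt\Lambda$. Averaging the pairs $(i,j)$ and $(j,i)$ shows that $\operatorname{av}_{ij}a_ia_j^*$ has entries $\theta_s\bar\theta_t\Psi_{st}$, where
$$\Psi_{st}=\operatorname{av}_{ij}\,e^{\mathrm i\pi(s-t)(\delta_i+\delta_j)/2}\cos\frac{\pi(s+t)(\delta_i-\delta_j)}2=1+o(1)$$
uniformly in $s,t$.

The symmetric matrix $S=(|\theta_s||\theta_t|\operatorname{Re}\Psi_{st})$ has nonnegative entries, and differs from the rank one matrix $(|\theta_s||\theta_t|)$ by $o(\|\theta\|^2)$. Its largest eigenvalue $\kappa\le\|\theta\|^2$ is therefore separated from the others by at least $\|\theta\|^2/2$, and has a nonnegative unit eigenvector $p$. Since $1/2\le\operatorname{Re}\Psi_{st}\le1$,
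$$\kappa=p^{T}Sp\le\Big(\sum_t|\theta_t|p_t\Big)^2,\qquad p_s\ge\frac{|\theta_s|}{2\kappa}\sum_t|\theta_t|p_t\ge\frac{|\theta_s|}{2\|\theta\|}.$$

The matrix $A^\circ=(\theta_s\bar\theta_t\operatorname{Re}\Psi_{st})$ has the same spectrum as $S$, with leading eigenvector $v^\circ=(p_s\operatorname{sgn}\theta_s)$. By the Davis–Kahan bound, a perturbation moves a leading unit eigenvector, up to a scalar of modulus one, by at most a constant times its norm divided by the spectral gap. So for a suitable $\omega^*_\ell$, real in the symmetric version,
$$\|\omega_\ell^*v-v^\circ\|\le C\|\hat A-A^\circ\|/\|\theta\|^2.$$
Now (4.8), the lower bound on $p_s$, (4.5) and (4.6) give
$$E_\ell\le C\|\hat A-A^\circ\|/\|\theta\|\lesssim\sqrt\Lambda+\|A-A^\circ\|/\|\theta\| .$$

In the symmetric version $A=A^\circ$. In the general version, $\bar\delta=0$ and (4.3) imply
$$|\operatorname{Im}\Psi_{st}|\lesssim(b/B)^3+(b/B)(\ell bh)^2 .$$
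Since $\|\theta\|\le C(\ell b)^{-2}$, it follows that
$$\|A-A^\circ\|/\|\theta\|\le\|\theta\|\max_{s,t}|\operatorname{Im}\Psi_{st}|\lesssim bB^{-3}\ell^{-2}+bh^2/B.$$

Finally let $\ell=0$, and put $\chi_s=\operatorname{av}_ie^{\mathrm i\pi s\delta_i}=1+o(1)$. By Hoeffding's inequality,
$$|v_s-\theta_s\operatorname{Re}\chi_s|\lesssim1/\sqrt{Gk}+|\theta_s||\operatorname{Im}\chi_s|,$$
and the last term is absent in the symmetric version. In the general version $|\operatorname{Im}\chi_s|\lesssim(s/B)^3$. So (4.8), (4.4) and (2.1) give $E_0\lesssim\sqrt\Lambda$ in the symmetric version and $E_0\lesssim\sqrt\Lambda+bB^{-3}$ in the general one. □

Put $\sigma_\ell=\omega_\ell/\omega_\ell^*$, the alignment error of block $\ell$. Note that $\sigma_0=1$. On the event of Theorem 4.1, Parseval's identity, (2.1) and $h\le1/T$ give
$$\int|f_n-f|\lesssim\Big(\sum_{\ell=0}^K\eta_\ell^2\Big)^{1/2}+\Big(\sum_{\ell=1}^K|\sigma_\ell-1|^2\|\theta\|_{J_\ell}^2\Big)^{1/2}+T^{-2}. \tag{4.9}$$
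Condition (2.2) enters only through the following lemma.

**Lemma 4.2** *If $f\in\mathcal G$, then on the event of Theorem 4.1, for $1\le\ell\le K$,*
$$|\sigma_\ell-\sigma_{\ell-1}|\sqrt{\tau(\ell b)}\lesssim\sqrt\ell\,(\eta_{\ell-1}+\eta_\ell).$$

PROOF. The choice $\sigma_{\ell-1}\omega_\ell^*$ is admissible for $\omega_\ell$, so the minimum defining $\omega_\ell$ is at most $\eta_{\ell-1}+\eta_\ell$. By the triangle inequality,
$$|\sigma_\ell-\sigma_{\ell-1}|\,\|\tilde\theta\|_{J_\ell}\le2(\eta_{\ell-1}+\eta_\ell).$$
It remains to show that $\tau(\ell b)\lesssim\ell\|\theta\|^2_{J_\ell}$. Condition (2.2) says that
$$\tau(j+\lceil\sqrt j\rceil)\le\Big(1-\frac1{\sqrt j(\log j)^5}\Big)\tau(j).$$
Since $\sqrt T=o(b)$, we can iterate this at least $cb/\sqrt{\ell b}$ times within $J_\ell$, starting at $j=\ell b$. Hence
$$\|\theta\|_{J_\ell}^2=\tau(\ell b)-\tau((\ell+1)b)\ge\frac{c\,\tau(\ell b)}{\ell(\log n)^5}.$$
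□

## 5 Application for symmetric densities

For even $f$ the alignment only has to find signs, so its errors do not accumulate.

**Corollary 5.1** *Let $d\ge6$, and let $f_n$ be the symmetric version of (4.2). Uniformly in $\mu$, in $m$ satisfying (1.2), and in $f\in\mathcal G_{\rm sym}$,*
$$\mathbb E\Big\{\int|f_n-f|\Big\}\le C(\log n)^Cn^{-\rho_d}.$$

PROOF. Here $T^{d+10}=B^{2d+5}=n^2B$, so $T^{10}\lesssim bN$. Also $T^5\le n$, because $5(2d+5)\le(d+2)(d+10)$. On the event of Theorem 4.1, therefore,
$$\sum_\ell\eta_\ell^2\lesssim K\Lambda\lesssim\frac T{\sqrt{bN}}+\frac Tn\lesssim T^{-4}.$$
If all $\sigma_\ell$ equal 1, the second term in (4.9) vanishes. Otherwise let $\ell$ be the first index with $\sigma_\ell=-1$. By Lemma 4.2 that term is at most
$$2\sqrt{\tau(\ell b)}\lesssim\sqrt{K\Lambda}\lesssim T^{-2}.$$
The complement of the event contributes $O(T^{-2})$ to the expectation, and $T^{-2}=n^{-\rho_d}$. □

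Without (2.2), the second term in (4.9) is still at most $2\sqrt{\tau(b)}\lesssim B^{-2}$. So for every even $f\in\mathcal F(L)$ the same estimate attains (1.3) up to a logarithmic factor.

## 6 Application for densities without symmetry

Without symmetry the phase errors add up along the blocks. The shorter blocks and smaller cells of the general version keep their sum under control.

**Corollary 6.1** *Let $d\ge6$, and let $f_n$ be the general version of (4.2). Uniformly in $\mu$, in $m$ satisfying (1.2), and in $f\in\mathcal G$,*
$$\mathbb E\Big\{\int|f_n-f|\Big\}\le C(\log n)^Cn^{-2(1+\gamma_d/5)/(d+2)}.$$

PROOF. Write $\sigma_\ell-1$ as a telescoping sum. By Minkowski's inequality, the second term in (4.9) is at most
$$\sum_{\ell=1}^K|\sigma_\ell-\sigma_{\ell-1}|\sqrt{\tau(\ell b)}.$$
On the event of Theorem 4.1, Lemma 4.2 then gives
$$\begin{aligned}\int|f_n-f|&\lesssim\sum_{\ell=0}^K\sqrt{\ell+1}\,\eta_\ell+T^{-2}\\&\lesssim K^{3/2}\Big(\Big(\frac bN\Big)^{1/4}+\Big(\frac bn\Big)^{1/2}+\frac{bh^2}B\Big)+\frac b{B^3}+T^{-2}.\end{aligned}$$
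Here $K\asymp B^{3y}$ and $N\asymp B^{d+4-3dy}$. The four terms before $T^{-2}$ have the order of $B$ raised to the powers
$$\frac{(3d+16)y-d-3}4,\qquad\frac{7y-d-1}2,\qquad-2-\frac{7y}2,\qquad-2-2y .$$
For $y=(d-5)/(5d+50)$ we have $(3d+24)y\le d-5$ and $11y\le d-3$, so each power is at most $-2-2y$. Thus the error is $\lesssim T^{-2}=n^{-2(1+y)/(d+2)}$. The complement of the event again contributes $O(T^{-2})$. □
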